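\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BO}{\mathcal{BO}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Robust Aggregation of Blackwell-Ordered Forecasts:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two Bayesian experts forecast a binary event. One knows everything the other knows, but the aggregator cannot tell which. Arieli, Babichenko, and Smorodinsky found that the smallest achievable regret under square loss is $\frac18(5\sqrt5-11)$, and that their \emph{precision scheme} achieves it. Their upper bound rests on four numerical maximizations in three variables. We prove the whole theorem by hand, for the same scheme, by exhibiting a straight line that lies above the aggregator's squared error. The constant comes from a single application of H\"older's inequality.
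\end{abstract}

\section{Introduction}

Suppose that a patient asks two physicians whether an operation will succeed. One puts the chances at 60\% and the other at 90\%. Both have read his file, and one of them has also seen a recent scan, but the patient does not know who. What should he believe?

\citet{ABS}, henceforth ABS, proposed to judge an answer by its \emph{regret}: the expected square loss in excess of that of an observer who has all the information, in the worst case over the ways the information could have been generated. For the patient's problem they determined the minimal regret, together with a scheme that attains it (their Theorem~1).\footnote{Theorem numbers and descriptions of proofs refer to the arXiv version of ABS.}

The lower bound in that theorem is a short example. The difficulty is in the upper bound. ABS decompose the martingale of forecasts into extreme points, which form a three-parameter family, and divide this family into four regions. On each region the loss is an algebraic function of three variables, whose global maximum is reported from a Matlab computation. A reader cannot check this last step from the text.

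\subsection{Our Contribution}

We give a short, self-contained proof of the theorem, with the scheme and the constant unchanged. It needs neither the decomposition into extreme points nor a computer.

Let $y$ be the forecast of the less-informed expert. Given $y$, the better forecast $x$ has mean $y$. It is therefore enough to bound the squared error by an affine function of $x$ whose value at $x=y$ is the claimed regret $c$. By symmetry we may take $y\le\frac12$. For $y\le\frac13$ the function is $cx/y$. For $\frac13<y\le\frac12$ it is found by completing a square.

If one wants only the minimal regret and \emph{some} optimal scheme, the first of these lines suffices. Proposition~\ref{pro:other} obtains a second optimal scheme in this way.

\subsection{Related Literature}

The model, the precision scheme, the statement of Theorem~\ref{th:main}, and the martingale formulation in Lemma~\ref{lem:loss} are due to ABS. So is the example behind the lower bound, which we only rewrite with explicit signals. What is new here is the proof of the upper bound.

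Two lines of research are relevant. The first continues the work of ABS. \citet{GHHKSY} compute nearly optimal schemes for two conditionally independent experts, and \citet{NR} study experts whose signals are substitutes. Closest to us, \citet{CPT} extend the result on Blackwell-ordered experts to an unknown state space, drawing on the ABS analysis of the precision scheme for the upper bound. We know of no earlier proof of that bound that avoids numerical optimization.

The second concerns maximizing an expectation over distributions with a given mean. Bounding such an expectation by an affine majorant is the standard dual of the concavification method of \citet{AM} and \citet{KG}; see \citet{DM} for a related use of duality. We borrow this idea. Our task is to find lines for which the verification is easy.

\section{Model}

An \emph{information structure} $\p$ is a joint distribution of a state $\omega\in\{0,1\}$ and two signals $s_1,s_2$. Expert $i$ sees $s_i$ and reports $x_i=\p(\omega=1\mid s_i)$. An \emph{aggregation scheme} is a function $f:[0,1]^2\to[0,1]$ of the two reports. It is compared with the omniscient forecast $\hat x=\p(\omega=1\mid s_1,s_2)$ through the \emph{relative loss}
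\[
L(f,\p)=\E\big[(f(x_1,x_2)-\omega)^2-(\hat x-\omega)^2\big].
\]

\begin{definition}
An information structure is \emph{Blackwell-ordered} if the signal of one expert, the better-informed one, includes the signal of the other. The class of these structures is $\BO$, and the \emph{regret} of $f$ is $R_\BO(f)=\sup_{\p\in\BO}L(f,\p)$.
\end{definition}

\begin{lemma}\label{lem:loss}
Let $\p\in\BO$, and let $X$ and $Y$ be the forecasts of the better- and less-informed expert, respectively. Then $\E[X\mid Y]=Y$ and $L(f,\p)=\E[(f(x_1,x_2)-X)^2]$.
\end{lemma}

\begin{proof}
We have $X=\hat x$, so the tower property gives $\E[X\mid Y]=\E[\omega\mid Y]=Y$. Next, $(f-\omega)^2-(X-\omega)^2=(f-X)^2+2(f-X)(X-\omega)$, and the last term has mean zero given the signals.
\end{proof}

\section{Blackwell-Ordered Experts}

Throughout, $v(x)=x(1-x)$ and
\[
\tau=\frac{\sqrt5-1}{2}=0.618\ldots,\qquad
c=\frac{\tau^5}{4}=\frac{5\sqrt5-11}{8}=0.02254\ldots.
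\]
We use the identities $1+\tau=1/\tau$, $1-\tau=\tau^2$, and $1+\tau^3=2\tau$.

\subsection{Two Simple Weighting Rules}

We begin with the inequality that produces the constant.

\begin{lemma}\label{lem:gold}
For $k\ge0$,
\begin{equation}\label{eq:holder}
\Big(\frac{k}{1+k}\Big)^2\le\tau^3(k^2+\tau^3).
\end{equation}
Consequently $h(k):=k^2\,\frac{1-k}{1+k}\le4c$ for $k\in[0,1]$, with equality at $k=\tau$.
\end{lemma}

\begin{proof}
By H\"older's inequality,
$1\cdot k^{2/3}+k^{2/3}\cdot\tau\le(1+k)^{2/3}(k^2+\tau^3)^{1/3}$.
The left side is $k^{2/3}/\tau$, and cubing gives \eqref{eq:holder}. Multiplying \eqref{eq:holder} by $1-k^2$ yields
\[
h(k)\le\tau^3(1-k^2)(k^2+\tau^3)\le\tau^3\Big(\frac{1+\tau^3}{2}\Big)^2=\tau^5=h(\tau).\qedhere
\]
\end{proof}

An average that puts weight $w$ on the worse forecast $y$ misses the better forecast $x$ by $w|x-y|$. The next lemma bounds the square of this error when a forecast $z$ is weighted in proportion to $1/\sqrt{v(z)}$, and when it is weighted in proportion to $1/z$.

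\begin{lemma}\label{lem:rules}
Let $x\in[0,1]$, $y\in(0,1)$, $d=x-y$, and $M=\max(x,y)$. Then
\begin{align}
\bigg(\frac{d\sqrt{v(x)}}{\sqrt{v(x)}+\sqrt{v(y)}}\bigg)^2&\le\frac{cx}{y}\quad\text{if }x\ge y,\label{eq:geo}\\
\Big(\frac{d\,x}{x+y}\Big)^2&\le4M^2\,\frac{cx}{y}.\label{eq:harm}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:geo}, write $x=\sin^2a$ and $y=\sin^2b$ with $0<b\le a\le\frac\pi2$, and let $k=\sin(a-b)$. Then
\[
d=\sin(a+b)\sin(a-b),\qquad \sqrt{v(x)}+\sqrt{v(y)}=\sin(a+b)\cos(a-b),
\]
so the left side of \eqref{eq:geo} is $x(1-x)k^2/(1-k^2)$. Since
$2\sqrt{y(1-x)}=\sin(a+b)-k\le1-k$, this is at most
\[
\frac xy\cdot\frac{(1-k)^2}{4}\cdot\frac{k^2}{1-k^2}=\frac xy\cdot\frac{h(k)}4\le\frac{cx}y.
\]
For \eqref{eq:harm}, let $k=|d|/(x+y)$. Then $xy=M^2\,\frac{1-k}{1+k}$, so the left side is $x^2k^2=\frac xyM^2h(k)$, and again $h(k)\le4c$.
\end{proof}

\subsection{Optimal Aggregation}

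The \emph{precision scheme} of ABS weights each forecast $z$ by its precision $1/v(z)$ when the two forecasts are close, and by the square root of its precision otherwise. That is,
\[
f_{pre}(x_1,x_2)=\frac{u(x_2)\,x_1+u(x_1)\,x_2}{u(x_1)+u(x_2)},\qquad
u=\begin{cases}v&\text{if }|x_1-x_2|\le0.4,\\ \sqrt v&\text{if }|x_1-x_2|>0.4.\end{cases}
\]
When both forecasts lie in $\{0,1\}$, the scheme returns their average.

\begin{theorem}[ABS]\label{th:main}
Every aggregation scheme $f$ satisfies
\[
R_\BO(f)\ \ge\ R_\BO(f_{pre})=\tfrac18(5\sqrt5-11).
\]
\end{theorem}

We deduce the theorem from the following lemma, and then prove the lemma.

\begin{lemma}\label{lem:line}
For every $y\in(0,1)$ there is an affine function $A_y$ with $A_y(y)=c$ such that $(f_{pre}(x,y)-x)^2\le A_y(x)$ for all $x\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
First we show that $R_\BO(f)\ge c$, using the example of ABS. Let $p=\frac{1-\tau}2$, and let the two states be equally likely. Expert~1 sees a bit that differs from $\omega$ with probability $p$ in each state. Expert~2 sees this bit and also whether a flag is raised. The flag is raised with probability $1$ if the bit is wrong, and with probability $(\frac p{1-p})^2$ if it is right. By Bayes' rule the flag has probability $\frac p{1-p}$, and given the flag the forecasts are $(p,1-p)$ or $(1-p,p)$, with equal probabilities.

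Call this structure $\p$, and let $\p'$ be the same structure with the experts exchanged. At each of the two profiles, the better forecast is $p$ in one structure and $1-p$ in the other. Since $(t-p)^2+(t-1+p)^2\ge\tau^2/2$ for every $t$, Lemma~\ref{lem:loss} gives
\[
L(f,\p)+L(f,\p')\ge\frac p{1-p}\cdot\frac{\tau^2}2=\frac{h(\tau)}2=2c.
\]
Hence $R_\BO(f)\ge c$.

Now take any structure in $\BO$, with $X,Y$ as in Lemma~\ref{lem:loss}. As $f_{pre}$ is symmetric, its relative loss is $\E[(f_{pre}(X,Y)-X)^2]$. On the event $Y\in\{0,1\}$ we have $X=Y$ almost surely, and the error is zero. Given $Y=y\in(0,1)$, Lemma~\ref{lem:line} bounds the expected squared error by $\E[A_y(X)\mid Y=y]=A_y(y)=c$. Hence $R_\BO(f_{pre})\le c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Since $f_{pre}(1-x,1-y)=1-f_{pre}(x,y)$, we may assume $y\le\frac12$. Put $d=x-y$, so that the squared error is
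\[
\ell=\Big(\frac{d\,u(x)}{u(x)+u(y)}\Big)^2.
\]
From $(v(x)+v(y))^2\ge4v(x)v(y)$ we get
\begin{equation}\label{eq:near}
\ell\le\frac{d^2v(x)}{4v(y)}\qquad\text{if }|d|\le0.4.
\end{equation}

\medskip\noindent\textbf{Case 1: $y\le\frac13$.} We take $A_y(x)=cx/y$.

If $|d|>0.4$, then $x>y$, and the claim is \eqref{eq:geo}.

If $|d|\le0.4$ and $x\le\frac12$, let $M=\max(x,y)$. Since $v(x)+v(y)\ge(x+y)(1-M)$, inequality \eqref{eq:harm} gives
\[
\ell\le\Big(\frac{2M(1-x)}{1-M}\Big)^2\,\frac{cx}y.
\]
The fraction in parentheses equals $2x\le1$ when $M=x$, and is at most $\frac{2y}{1-y}\le1$ when $M=y$.

If $|d|\le0.4$ and $x>\frac12$, then $d>0$ and $\frac{1-y}{1-x}=1+\frac d{1-x}\ge1+2d$. By \eqref{eq:near},
\[
\ell\le\frac{d^2}{4(1+2d)}\cdot\frac xy\le\frac1{45}\cdot\frac xy\le\frac{cx}y.
\]

\medskip\noindent\textbf{Case 2: $\frac13<y\le\frac12$.} Put
\[
\delta=\tfrac12-y\in[0,\tfrac16),\qquad V=4v(y)=1-4\delta^2,\qquad \kappa=\tau^4(2+\delta).
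\]
We take $A_y(x)=c+\kappa\delta(x-y)/V$. Thus we must show that
\[
\Delta:=cV+\kappa\delta d-V\ell\ \ge\ 0.
\]
Let $q=d^2-\delta d$. Since $v(x)=\frac14-(d-\delta)^2$, we have
\begin{equation}\label{eq:q}
d^2v(x)=\tfrac14d^2-q^2,\qquad d^2=q+\delta d.
\end{equation}

Suppose that $|d|\le0.4$. By \eqref{eq:near} and \eqref{eq:q},
\[
V\ell\le\tfrac14q-q^2+\tfrac14\delta d\le\tfrac1{64}+\tfrac14\delta d.
\]
Here $cV\ge\frac89c>0.02$ and $\delta d\ge-\delta y=-\delta(\frac12-\delta)\ge-\frac1{18}$. Also $0<\kappa-\frac14<0.07$, because $\tau^4=0.1458\ldots$. Therefore
\[
\Delta\ge cV-\tfrac1{64}+(\kappa-\tfrac14)\delta d>0.02-\tfrac1{64}-\tfrac{0.07}{18}>0.
\]

Suppose that $|d|>0.4$. Apply \eqref{eq:holder} with $k^2=v(x)/v(y)$, and then use \eqref{eq:q} and $\tau^3+\tau^6=2\tau^4$:
\begin{align*}
V\ell&\le4\tau^3d^2v(x)+\tau^6Vd^2\\
&=2\tau^4d^2-4\tau^3q^2-4\tau^6\delta^2d^2\\
&=c+2\tau^4\delta d-4\tau^3\big(q-\tfrac\tau4\big)^2-4\tau^6\delta^2d^2.
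\end{align*}
Since $cV=c-\tau^5\delta^2$, this says that
\begin{equation}\label{eq:square}
\Delta\ge4\tau^3\big(q-\tfrac\tau4\big)^2+\tau^4\delta^2\big(4\tau^2d^2+d-\tau\big).
\end{equation}
If $d>0.4$, then $4\tau^2d^2+d>0.24+0.4>\tau$, so both terms are nonnegative. If $d<-0.4$, then $d^2>0.16>\frac\tau4$, so $q-\frac\tau4\ge\delta|d|$, and \eqref{eq:square} gives
\[
\Delta\ge\tau^4\delta^2\big(8d^2-|d|-\tau\big)\ge\tau^4\delta^2(0.88-\tau)\ge0.\qedhere
\]
\end{proof}

\section{Discussion}

\subsection{Choice of scheme}

The case analysis in Lemma~\ref{lem:line} is there to accommodate the particular form of the precision scheme. It disappears if the scheme is fitted to Lemma~\ref{lem:rules}. Define
\[
f_*(x_1,x_2)=\frac{u(x_2)\,x_1+u(x_1)\,x_2}{u(x_1)+u(x_2)},\qquad
u(z)=\begin{cases}z&\text{if }x_1,x_2\le\frac12,\\ 1-z&\text{if }x_1,x_2>\frac12,\\ \sqrt{v(z)}&\text{otherwise,}\end{cases}
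\]
again taking the average when both forecasts lie in $\{0,1\}$.

\begin{proposition}\label{pro:other}
The scheme $f_*$ is optimal: $R_\BO(f_*)=c$.
\end{proposition}

\begin{proof}
If $0<y\le\frac12$, then $(f_*(x,y)-x)^2\le cx/y$, by \eqref{eq:harm} for $x\le\frac12$ and by \eqref{eq:geo} for $x>\frac12$. If $\frac12<y<1$, the same inequalities applied to $1-x$ and $1-y$ give the bound $c(1-x)/(1-y)$. Both lines equal $c$ at $x=y$, and we conclude as in Theorem~\ref{th:main}.
\end{proof}

\subsection{Choice of threshold}

The proof of Lemma~\ref{lem:line} also shows how much freedom there is in the threshold $\theta=0.4$. It uses only that
\[
\theta\ge\frac{\sqrt\tau}2>\frac13,\qquad \frac{\theta^2}{4(1+2\theta)}\le c,\qquad 4\tau^2\theta^2+\theta\ge\tau,\qquad 8\theta^2-\theta\ge\tau.
\]
These hold for every $\theta\in[0.394,0.403]$, so each such threshold gives an optimal scheme.

\subsection{Extensions}

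Our argument relies on the omniscient forecast being one of the two reports. This fails for conditionally independent experts, and we make no claim about the results of ABS in that setting.

\appendix
\section{Some intuition for the two lines}

Nothing in this appendix is needed for the proofs.

In the lower-bound example, the forecast $y=p$ is refined to either $0$ or $1-p$, and the expected squared error is exactly $c$. The line $A_p$ must therefore touch the error at both points. The error at $0$ is zero, so $A_p(x)=cx/p$. This suggests the line of Case~1.

At $y=\frac12$, the square-root weights have squared error $\frac14h(k)$ with $k=2\sqrt{v(x)}$. This reaches $c$ on both sides of $y$, at distance $\sqrt\tau/2\approx0.393$, and it is still $0.0225$ at distance $0.4$. The line must then be almost horizontal, which is why a second family is needed.

Inequality \eqref{eq:holder} is tight at these two peaks. It replaces the error by a quartic in $d$, and completing the square bounds the quartic by a line of slope $2\tau^4\delta/V$. That line is too high at $x=y$ by a term of order $\delta^2$. We lower it, and add $\tau^4\delta^2/V$ to its slope so that it still clears the right peak. It need not clear the left peak, which lies within distance $0.4$ of $y$, where the precision scheme uses its other weights.

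\end{document}
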